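# Conditional Information Disclosure by Rehearsal: A Short Proof of the Folk Theorem and a Corrected Program Implementation

Claude

*Autonomous unpublished manuscript*

## Abstract

DiGiovanni and Clifton (2023) study Bayesian games in which actions and verifiable disclosures can be conditioned on other players' commitments. Their folk theorem sustains every feasible, interim individually rational payoff. The long part of their argument implements these payoffs, in approximate equilibrium, by programs that respond to each other's outputs. We give a short proof of the folk theorem and of a corrected implementation. A correction is needed because their program violates its stated error bound in a Prisoner's Dilemma. Our program has three lines. It runs each counterpart once, answers all of that counterpart's calls cooperatively, and checks the plan of play that comes out. The equilibrium is exact, for any number of players. We assume that punishment lotteries are hidden from their target. For programs, we also assume that the policies are computable, that code is kept separate from private data, that calls are recognizable in the code, and that deviating programs halt whenever their calls return.

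## 1 Introduction

How much must one program find out about another before trusting it with a secret? Comparing source code is enough for equilibrium (Tennenholtz 2004), but then any harmless rewrite is punished. Running the other program is more forgiving, but two programs that run each other may never stop. Oesterheld (2019) ends this regress by cooperating unconditionally with a small probability $\epsilon$.

DiGiovanni and Clifton (2023), henceforth DC, bring both ideas to games with private information. Their Theorem 1 is a folk theorem for devices that recognize each other by identity. Their Theorem 2 asserts an approximate version for a recursive program, $\epsilon$`GroundedFairSIRBot`. Its proof has to control random stopping, truncated calls, and the exchange of types at every depth of the recursion.

None of this machinery is needed. It is enough to ask what a counterpart would do if it were told that everyone else cooperates. Answering this question takes no recursion. If every program gives the cooperative answer, then what each was told is true, and its real run repeats the test.

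Our contributions are as follows.

1. We reduce the incentive analysis to one lemma about *plans*, meaning complete strategies for disclosing and acting. The folk theorem follows at once, for any number of players, arbitrary type spaces, and weak individual rationality (Theorem 1). We make explicit that a player cannot observe the lottery used to punish it. DC's proof uses this, and the theorem fails without it. This step was already short, and its idea is theirs.

2. We implement the same payoffs, when the policies are computable, by a three-line program (Theorem 2). This is the main simplification. The equilibrium is exact against all programs that halt whenever their calls return. We require that calls be recognizable, as DC's truncation does, and that running a player's code not expose its private data.

3. We show that DC's Theorem 2 is false for the particular program it names (Example 1). What we prove is therefore its conclusion for a different program. We also give a variant that uses only ordinary calls and DC's shared random numbers. For payoffs in $[0,\bar u]$, its error is smaller than their stated bound (Theorem 3).

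The proofs use no results from the works cited.

## 2 Related Work

**Commitment and disclosure.** Tennenholtz (2004) and Kalai et al. (2010) prove folk theorems by punishing any change of program or device. Forges (2013) treats Bayesian games, where unverifiable reports impose incentive compatibility. DC remove that constraint through conditional disclosure. We take from them the model, the devices of Theorem 1, and the punishment in which the conforming players share their types only among themselves.

**Robust program equilibrium.** Kovařík, Oesterheld, and Conitzer (2024) relate nested joint simulations to repeated games. Cooper, Oesterheld, and Conitzer (2025) give the closest later result that we know: a folk theorem for simulating programs with shared randomness. It covers complete information and strictly individually rational payoffs, and its proof passes through a folk theorem for an auxiliary repeated game. Theorem 3 adapts their construction with a grim trigger, but is proved directly. Theorem 2 uses neither random stopping nor a repeated game.

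**Assuming cooperation in order to check it.** Other robust programs search for proofs about their counterparts (Barasz et al. 2014). Among these, `CIMCIC` cooperates when it can prove that its own cooperation implies the other's (Critch, Dennis, and Russell 2022). A lemma of Payor gives a related construction (Critch 2023). Our test is an executable relative of these ideas. Its correctness is the familiar argument behind Hoare's (1971) rule for recursive procedures: verify each body on the assumption that its calls meet their specifications. We are not aware of an earlier use of this test to prove a folk theorem.

## 3 Preliminaries: Bayesian Games and Plans

### 3.1 Definitions

A Bayesian game $G$ has $n\ge2$ players, a common prior on type profiles $\mathbf t$, action sets $\mathcal A_i$, and payoffs $u_i(\mathbf t,\mathbf a)$. Types may be correlated. All maps are taken to be measurable and all expected payoffs to exist. After learning their types, players simultaneously make verifiable disclosures, and then they act. Each can at least choose, separately for each recipient, between disclosing its exact type and disclosing nothing.

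A *correlated policy* assigns a distribution over action profiles to each type profile. Payoffs extend to policies by expectation.

**Definition 1.** A payoff $\mathbf x$ is **feasible** if some correlated policy $\boldsymbol\mu$ satisfies $x_j(t_j)=\mathbb E[u_j(\mathbf t,\boldsymbol\mu(\cdot\mid\mathbf t))\mid t_j]$ for all $j$ and $t_j$.

**Definition 2.** A payoff $\mathbf x$ is **interim individually rational (INTIR)** if for each $j$ the other players have a correlated policy $\boldsymbol\tau_{-j}$ such that

$$
\mathbb E\big[u_j\big(\mathbf t,(a_j,\boldsymbol\tau_{-j}(\cdot\mid\mathbf t_{-j}))\big)\,\big|\,t_j\big]\le x_j(t_j)\qquad\text{for all }t_j,a_j. \tag{1}
$$

A public signal $c$ realizes $\boldsymbol\mu$ as an action profile $\boldsymbol\mu^c(\mathbf t)$. A signal $z_j$ likewise realizes $\boldsymbol\tau_{-j}$ as $\boldsymbol\tau_{-j}^{z_j}(\mathbf t_{-j})$. The signals are independent of each other and of the types. Throughout, we make the following assumption.

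**Hidden lotteries.** Everyone except player $j$ observes $z_j$.

This is the independence that DC use when they apply INTIR to a deviator's action. Appendix A.2 explains why it is needed and how players can arrange it without a mediator.

**Definition 3.** A **plan** for player $i$ specifies its disclosures as a function of its type and the signals it observes. It specifies its action as a function of these and the disclosures it receives. It may also use private randomness.

A plan is thus a strategy in the sense of Harsanyi (1967). It covers all possible types, so it can be written down without knowing the actual one.

### 3.2 Testing single actions: Motivating example

DC's Theorem 2 asserts that no deviation from $\epsilon$`GroundedFairSIRBot` gains more than

$$\delta=\bar u\big((1-\epsilon)^{-2}-1\big),$$

where $\bar u$ is the largest payoff. Their program checks a counterpart's action only at the realized signal, and this is not enough.

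**Example 1 (A lottery over a Prisoner's Dilemma).** Each player has one type, and the payoffs are:

| | C | D |
|---|---|---|
| **C** | 2, 2 | 0, 6 |
| **D** | 6, 0 | 1, 1 |

Let a fair coin $c$ choose between $(C,D)$ and $(D,C)$. Each player expects 3. This is INTIR, since the punishment $D$ holds a player to 1.

Suppose that player 1 uses DC's program, while player 2 always discloses and plays $D$. When the coin chooses $(C,D)$, player 2 passes every check and receives 6. Otherwise it receives 1. Its expected gain is $1/2$ for every $\epsilon$, whereas $\delta<1/8$ at $\epsilon=0.01$. Appendix A.1 gives the details.

The deviator honors the agreement only when the draw favors it. Inequality (1) compares averages and does not deter this. We therefore test whole plans.

## 4 Commitment Games with Conditional Disclosure

### 4.1 Setup

In a commitment game, each player learns its type and submits a device. A device is a label with an associated rule that maps the other players' labels to a plan. This rule combines DC's response function and type disclosure function. The resulting plans are played in $G$. A profile is a *Bayesian Nash equilibrium* if no type gains in expectation by changing its submission. It suffices to consider pure deviations, since mixed ones average their payoffs.

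Fix a feasible and INTIR payoff $\mathbf x$, with policies $\boldsymbol\mu$ and $\boldsymbol\tau_{-j}$. Player $i$ needs the following plans.

- The **target plan** $s_i^0$ discloses to everyone and plays $\mu_i^c(\mathbf t)$.
- For $j\ne i$, the **punishment plan** $s_i^j$ discloses to everyone except $j$ and plays $i$'s component of $\boldsymbol\tau_{-j}^{z_j}(\mathbf t_{-j})$.

A plan that lacks a type it needs plays a fixed default action.

### 4.2 Folk theorem

All the incentive analysis is contained in one observation.

**Lemma 1.** *Type $t_j$ expects $x_j(t_j)$ under $\mathbf s^0$. It expects at most $x_j(t_j)$ from any plan played against $\mathbf s^j_{-j}$.*

*Proof.* Under $\mathbf s^0$, everyone learns $\mathbf t$ and plays $\boldsymbol\mu^c(\mathbf t)$. Under $\mathbf s_{-j}^j$, the players other than $j$ learn $\mathbf t_{-j}$ and play $\boldsymbol\tau_{-j}^{z_j}(\mathbf t_{-j})$. Player $j$ is told nothing, so given $t_j$, its action is independent of $(\mathbf t_{-j},z_j)$. Condition on that action and apply (1). ∎

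**Theorem 1** (DC, with hidden lotteries). *Let $\mathbf x$ be feasible and INTIR. Let $\mathbf d$ be a device profile in which $d_i$ selects $s_i^0$ against $\mathbf d_{-i}$, and selects $s_i^j$ when only $j$'s device differs from $\mathbf d_{-i}$. Then it is a Bayesian Nash equilibrium, with payoff $\mathbf x$, for every type of each player $i$ to submit $d_i$.*

*Proof.* Without a deviation the plans are $\mathbf s^0$. A lone deviator $j$ faces $\mathbf s_{-j}^j$. Apply Lemma 1. ∎

For the converse, recall that DC allow a player to decline to commit. The other devices then see the refusal, but not the action that the player goes on to choose.

**Proposition 1** (DC). *If players may decline to commit, every equilibrium payoff is feasible and INTIR.*

The proof is in Appendix B.

## 5 Implementation of Conditional Disclosure via Rehearsal

We now replace the comparison of labels by a test of outputs.

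In the *program game*, each player learns its type and submits a program. A program is a deterministic routine that reads the profile $\mathbf p$ of source codes and returns the text of a plan. The plans are then executed in $G$. A text that gives no valid disclosure is treated as disclosing nothing, and one that gives no valid action plays the default.

Types and signals are inputs to the plans only. Running another player's code therefore does not expose that player's private inputs. This formalizes the separation of public code from private data that DC propose informally.

DC's programs output disclosures and actions directly, and may consult signals and random numbers. Such behavior remains available to a deviator here. It simply returns the plan "run this code on $\mathbf p$ and my data."

Assume that the plans $s_i^0$ and $s_i^j$ are computable, and fix a text for each. A *call* is a recognizable instruction to run another player's program on $\mathbf p$. There are two kinds.

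- An **ordinary call** $p_k(\mathbf p)$ runs $p_k$ and returns its output.
- A **rehearsal** $\langle p_k\rangle(\mathbf p)$ also runs $p_k$ and returns its output. However, whenever $p_k$ makes a call of either kind to a player $m$, that call is skipped and answered with $s_m^0$.

An interpreter can carry out a rehearsal from the source code. DC's truncation stops a program when it reaches a call, whereas a rehearsal supplies an answer and continues. Everything a program does apart from calls, including inspecting or interpreting code, counts as its own computation.

A program is **admissible** if it halts whenever its calls return, whatever they return. This is the deterministic form of DC's termination hypothesis. Program $p_k$ **passes** at $\mathbf p$ if $\langle p_k\rangle(\mathbf p)=s_k^0$.

> **Algorithm 1:** `RehearsalBot` for player $i$, on input $\mathbf p$
>
> 1. **for** each $k\ne i$, in increasing order:
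> 2. &emsp; **if** $\langle p_k\rangle(\mathbf p)\ne s_k^0$, **return** $s_i^k$
> 3. **return** $s_i^0$

**Theorem 2.** *Let $\mathbf x$ be feasible and INTIR, with hidden lotteries and computable target and punishment plans. In the program game above:*

*(a) If all programs pass at $\mathbf p$, then each program that halts returns its target plan.*

*(b) If every type of every player submits* `RehearsalBot`*, the plans are $\mathbf s^0$. If one player $j$ switches to any admissible program, all programs halt and each type $t_j$ expects at most $x_j(t_j)$. Hence the profile is an exact Bayesian Nash equilibrium among admissible programs, with payoff $\mathbf x$.*

*Proof.* (a) Induct on the length of a halting run, counting the steps inside its calls. Its ordinary calls are shorter halting runs, so they return target plans. Its rehearsals return target plans because all programs pass. The program therefore receives the same answers as in its own rehearsal. Being deterministic, it gives the same output, which is its target plan.

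(b) The bot is admissible. It also passes at every profile: when it is rehearsed, each call in line 2 is answered with $s_k^0$, so it reaches line 3.

Let $j$ use any admissible program, possibly the bot, while the others use the bot. Every rehearsal halts by admissibility. Hence the bots halt, and so does $p_j$, which calls only bots.

If $p_j$ passes, the plans are $\mathbf s^0$ by (a). If it fails, it is the only program to fail, and each bot $i$ returns $s_i^j$. Which case occurs depends only on $\mathbf p$, and not on $\mathbf t_{-j}$ or the signals. Lemma 1 covers both. ∎

Part (a) is the robustness that Theorem 1 lacks. The bot cooperates with any counterparts that pass, however they reach their outputs. Examples include a rewritten bot that makes the same calls, a program that always returns its target plan, and a program that returns its target plan after ordinary calls confirm that the others do.

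One may prefer programs that never intervene in a run. DC's shared random numbers make this possible at a small cost. Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of types and signals. Base runs have depth 1, and each call increases the depth by one. A run at depth $L$ may read $U_L$ and $U_{L+1}$, but not $L$. In this variant all calls are ordinary, and a program may also call itself.

> **Algorithm 2:** Grounded variant for player $i$, on input $\mathbf p$
>
> 1. **if** $U_L<\epsilon$, **return** $s_i^0$
> 2. $s_k\leftarrow p_k(\mathbf p)$ for every $k$, including $i$
> 3. **if** $s_i\ne s_i^0$, **return** $s_i$
> 4. **if** some $s_k\ne s_k^0$, **return** $s_i^k$ for the least such $k$
> 5. **return** $s_i^0$

**Theorem 3.** *Take $\mathbf x$ and the plans as in Theorem 2. Let payoffs lie in $[0,\bar u]$ and let $0<\epsilon<1$.*

*(a) The profile of Algorithm 2 almost surely halts and returns $\mathbf s^0$. It still halts almost surely if one player switches to a program that calls only the others and almost surely halts whenever its calls return.*

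*(b) No unilateral deviation under which the programs halt almost surely gains any type more than $\epsilon\bar u$.*

Since $(1-\epsilon)^{-2}-1\ge2\epsilon$, this bound is at most half of DC's $\delta$. The proof is in Appendix C and is not needed for Theorems 1 and 2.

## 6 Discussion

Two changes account for the short proof. Returning plans moves all private information out of the recursion, so types are disclosed once, after the programs have finished. Rehearsal then removes the recursion. It also identifies whom to punish, because a conforming program passes even when its real output is a punishment.

The robustness has limits. Programs may differ freely in how they decide, but they must share a convention for calls and agree on the text of the target plans. When types, actions and signals range over finite sets, deterministic plans can be written as tables, and equal behavior then means equal text. In general, an equivalent plan written differently is punished. We also leave aside how to verify disclosures, how to guarantee that the submitted code is the code that runs, and how players agree on a target.

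## A Counterexamples

### A.1 Analysis of the motivating example

Let player 1 use DC's Algorithm 1 against a program that makes no calls and always discloses. Every disclosure check succeeds, whether truncated or not. Player 1's base call therefore plays its target action if $U_1<\epsilon$, if $U_2<\epsilon$, or if player 2 returns its target action at depth 2. Otherwise it punishes.

In Example 1, player 2 always returns $D$. If the target is $(C,D)$, player 1 plays $C$. If the target is $(D,C)$, player 1's target action and punishment are both $D$. Player 2 thus expects $(6+1)/2=7/2$ instead of 3. At $\epsilon=0.01$, the claimed bound is $6(0.99^{-2}-1)<1/8$.

The bound also fails for the deterministic target $(C,C)$. Let player 2, at depth $L$, play $C$ exactly when $U_L<1/2$. Its real action is determined by $U_1$, while player 1 plays $C$ at least whenever $U_2<1/2$. Any further cooperation by player 1 only helps player 2. So player 2 expects at least $(2+6+0+1)/4=9/4$, a gain of at least $1/4$.

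### A.2 Hidden lotteries

Consider matching pennies, with payoff 1 for a win and 0 for a loss. The payoff $(1/2,1/2)$ is feasible and INTIR. Suppose that the punishing action were a function of the public signal $c$, which the deviator's response can also read, as DC's notation literally allows. Then the deviator could predict that action and always win. The assumption therefore cannot be dropped from Theorem 1.

No mediator is needed if a player can attach a private random number to its disclosure. Treat these numbers as payoff-irrelevant components of the types, and let $z_j$ be the number drawn by player $j+1$, with indices modulo $n$. Under $\mathbf s_{-j}^j$, exactly the players other than $j$ know $z_j$ before acting. This is all that Lemma 1 uses.

## B Proof of Proposition 1

The distribution of equilibrium actions given $\mathbf t$ is a correlated policy, so the payoff is feasible.

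Let $\boldsymbol\tau_{-j}(\cdot\mid\mathbf t_{-j})$ be the distribution of the others' actions when $j$ declines to commit and discloses nothing. It depends on neither $t_j$ nor $j$'s action. Each type $t_j$ can decline and then play any $a_j$. Since this deviation is unprofitable, (1) holds. ∎

## C Proof of Theorem 3

Call the programs that follow Algorithm 2 bots. Let $N=\min\{L:U_L<\epsilon\}$, which is almost surely finite.

**(a)** Without a deviation, all programs return their target plans at depth $N$, and hence at every smaller depth.

Now let $j$ deviate as in (a). Almost surely there is an $M$ with $U_M<\epsilon$ and $U_{M+1}<\epsilon$. The bots halt immediately at both depths, so $p_j$ halts at depth $M$. If all programs halt at depth $L+1$, they all halt at depth $L$. Thus the base runs halt.

**(b)** A program's output at depth $L$ is a function of $(U_L,U_{L+1},\dots)$, and this function does not depend on $L$. In particular, the outputs are almost surely defined at every depth. Let $F_L$ be the event that the deviator $p_j$ returns a text other than $s_j^0$ at depth $L$.

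We claim that at each depth $L\le N$, every bot $i$ returns $s_i^j$ if one of $F_{L+1},\dots,F_N$ occurs, and returns $s_i^0$ otherwise. This holds at $N$ by line 1. Suppose it holds at $L+1\le N$. If the bots punish at depth $L+1$, line 3 repeats the punishment at depth $L$. If they do not, only $j$ can be off target at depth $L+1$, and line 4 punishes it exactly when $F_{L+1}$ occurs. This proves the claim.

The base plans are therefore $\mathbf s^0$, or include $\mathbf s_{-j}^j$, except on the event

$$B=F_1\setminus(F_2\cup\dots\cup F_N).$$

We bound $\Pr(B)$ by the shifting argument familiar from Kac's (1947) recurrence formula. For $\ell\le m$, put

$$E_{\ell,m}=\big(F_\ell\cap\{U_m<\epsilon\}\big)\setminus(F_{\ell+1}\cup\dots\cup F_m).$$

Then $B\subseteq\bigcup_{m\ge1}E_{1,m}$. Shifting both indices by the same amount preserves probability. For fixed $M$, the events $E_{1,M},\dots,E_{M,M}$ are disjoint subsets of $\{U_M<\epsilon\}$. Hence

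$$\sum_{m=1}^M\Pr(E_{1,m})=\sum_{m=1}^M\Pr(E_{M-m+1,M})\le\epsilon.$$

Letting $M\to\infty$ gives $\Pr(B)\le\epsilon$.

Finally, condition on the sequence $(U_L)$, which fixes the plans and is independent of types and signals. Outside $B$, Lemma 1 bounds the deviator's expected payoff by $x_j(t_j)$. On $B$, its payoff is at most $\bar u$. Since $x_j(t_j)\ge0$, it expects at most $x_j(t_j)+\epsilon\bar u$. ∎
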